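# Momentum Without Friction on the Stiefel Manifold via the Implicit Vector Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayley SGD moves its momentum between tangent spaces by projection, so it loses a little momentum in every step. We ask whether this loss can replace the friction $1-\beta$ on which its convergence analysis relies. We present two main results. (1) On spheres and orthogonal groups it can. For objectives with four bounded derivatives, one learning rate works for every momentum coefficient $\beta\in[0,1]$, including $\beta=1$, and this degree of smoothness is sharp. (2) On every other Stiefel manifold it cannot. There is a polynomial objective on which the method oscillates forever from an open set of starting points, however small the learning rate. A one-line correction of the Cayley step extends the first result to all Stiefel manifolds. With an averaged output, the corrected method finds an $\epsilon$-stationary point in $O(\epsilon^{-7/4})$ iterations, without restarts and with constants independent of the number of rows.

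## 1 Introduction

Li, Fuxin and Todorovic (2020) train orthonormal $n\times p$ matrices with two substitutes for expensive geometric operations. The Cayley transform replaces the exponential map, and a projection replaces parallel transport. Their convergence theorem requires a learning rate $\alpha\le(1-\beta)/L$, where $L$ is the Lipschitz constant of the gradient. The admissible learning rate therefore vanishes as $\beta\to1$.

With the exact geometric operations, failure at $\beta=1$ is unavoidable. The iteration then preserves volume on the tangent bundle, so the momentum tends to zero only from a null set of states. A projection, however, shortens vectors. Does Cayley SGD need friction at all?

Our first contribution is a convergence theorem that is uniform in $\beta\in[0,1]$. It covers the original method for $p=1$ and $p=n$, and a corrected method for all $p$. The difficulty is that the projection removes an amount of energy of fourth order in the velocity. Near a critical point, any quadratic or cubic discretization error would dominate this loss, even with a very small coefficient. We construct a modified energy in which these errors cancel exactly. It needs no convexity and no assumption on the critical points.

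Our second contribution shows that the original method fails for every $1<p<n$. There the Cayley curve bends away from the geodesic, and the bending can supply as much energy as the projection removes. The result is a stable oscillation. For these shapes, the restriction $\alpha=O(1-\beta)$ of Li et al. is necessary even for a fixed polynomial objective.

## 2 Related Work

The closest work falls into two groups.

**Convergence of momentum.** The classical nonconvex analysis of the heavy ball method uses $\alpha=O((1-\beta)/L)$ (Zavriev & Kostyuk, 1993). Goujaud et al. (2023) construct Euclidean cycles, including for objectives with higher-order smoothness. A recent preprint (arXiv:2612.10227) obtains Euclidean acceleration from Verlet energies, choosing $\alpha$ and $\beta$ jointly. On manifolds, Kong et al. (2022) discretize dynamics with explicit friction, and the energy estimate of Kong & Tao (2024) needs a step size that vanishes with the friction. We know of no earlier guarantee for Cayley SGD at $\beta=1$.

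**Nonconvex acceleration.** Criscitiello & Boumal (2020) obtain $O(\epsilon^{-7/4}\log^6(1/\epsilon))$ on manifolds by running safeguarded inner loops in fixed tangent spaces. In Euclidean space, Okamura et al. (2024) obtain $O(\epsilon^{-7/4})$ by averaging the heavy ball differential equation. Discrete methods without restarts use randomization (Hermant et al., 2026) or explicit velocity control (Ushiyama & Sato, 2026). In our setting the vector transport supplies the velocity control. We assume one more derivative than these works do.

Several of our tools are standard. Modified energies come from backward error analysis (Hairer et al., 2006), and cross terms in Lyapunov functions are as in Villani (2009). Our counterexample uses Melnikov's method (Guckenheimer & Holmes, 1983), and our averaging follows the idea of Okamura et al. Differential equations with cubic damping are studied by Ghisi et al. (2019). The association of the Cayley retraction with the canonical metric, as opposed to the Euclidean one, is known; see Jensen & Zimmermann (2026).

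## 3 Preliminary

### 3.1 Stiefel Manifold

Let $\mathcal M=\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$, with the Frobenius inner product. The projection onto $T_X\mathcal M$ is
$$\pi_X(Z)=Z-X\,\mathrm{sym}(X^\top Z).$$
A geodesic $\gamma$, and a parallel field $V$ along any curve $\gamma$, satisfy respectively (Edelman et al., 1998)
$$\ddot\gamma=-\gamma\dot\gamma^\top\dot\gamma,\qquad \dot V=-\gamma\,\mathrm{sym}(\dot\gamma^\top V).\tag{1}$$
We write $g$ for the Riemannian gradient of $f$, and set $g_k=g(X_k)$ and $f_*=\min f$.

### 3.2 Bending of the Cayley Step

Write a tangent vector as $U=XA+N$, where $A=X^\top U$ is skew-symmetric and $X^\top N=0$. The step of Li et al. is
$$\mathrm{Cay}_X(U)=(I-\tfrac12W)^{-1}(I+\tfrac12W)X,\qquad W=XAX^\top+NX^\top-XN^\top.$$
Since $WX=U$ and $WU=NA-XU^\top U$, we have
$$\mathrm{Cay}_X(U)=X+U-\tfrac12XU^\top U+\tfrac12b_X(U)+O(\|U\|^3),\qquad b_X(U):=NA.\tag{2}$$
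The vector $b_X(U)$ is tangent and orthogonal to $U$. It vanishes when $p=1$, since then $A=0$, and when $p=n$, since then $N=0$.

For general $p$, define the corrected retraction $R_X(U)=\mathrm{Cay}_X(U-\frac12b_X(U))$. It satisfies
$$R_X(U)=X+U-\tfrac12XU^\top U+O(\|U\|^3).\tag{3}$$

## 4 Algorithms

### 4.1 Corrected Cayley SGD

**Algorithm 1.** Given $\alpha$, $\beta$, $X_0\in\mathcal M$ and $M_0$, repeat for $k=0,1,\dots$:

1. $M_{k+1}\leftarrow\pi_{X_k}(\beta M_k-\mathcal G(X_k))$, where $\mathcal G$ is a stochastic gradient.
2. $U\leftarrow\alpha M_{k+1}$ and $A\leftarrow X_k^\top U$.
3. $U\leftarrow U-\frac12(U-X_kA)A$.
4. $X_{k+1}\leftarrow\mathrm{Cay}_{X_k}(U)$.

The correction in line 3 costs $O(np^2)$ operations. Deleting it gives the *original Cayley SGD*, and **the two methods coincide for $p\in\{1,n\}$**. As in the convergence theorem of Li et al., we take the Cayley transform to be exact. Their cap on the step length is inactive in all our results.

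### 4.2 Averaged Output

For $\beta<1$, divide the run into consecutive blocks of $m=\lceil1/(1-\beta)\rceil$ iterations. Select the block with the smallest $\sum\|M_{k+1}\|^2$, and call its iterates $Z_0,\dots,Z_{m-1}$. Return
$$\bar X=R_{Z_0}\Big(\pi_{Z_0}\sum_ja_jZ_j\Big),\qquad a_j\propto j(m-j),\quad\sum_ja_j=1.$$
This computation does not affect the iteration.

## 5 Convergence Analysis

**Assumption 1.** The objective is $C^4$, and its covariant derivatives of orders $1$ to $4$ have operator norm at most $1$. Given the past, the noise $\zeta_k=\pi_{X_k}\mathcal G(X_k)-g_k$ has mean zero, with $\|\zeta_k\|\le1$ and $\mathbb E\|\zeta_k\|^2\le\sigma^2$.

The value $1$ is a normalization. Dividing $f$, $\mathcal G$ and $M_0$ by a constant, and multiplying $\alpha$ by it, leaves the iterates unchanged. Thus every $C^4$ objective with bounded unbiased noise is covered.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 1 holds, $0<\alpha\le cp^{-5/2}$, and $\alpha\|M_0\|^2\le1$. Then for every $\beta\in[0,1]$ and $t\ge1$, Algorithm 1 satisfies*
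$$\frac1t\sum_{k<t}\mathbb E\Big[\mu\|g_k\|^2+\frac\alpha p\|g_k\|^4\Big]\le C\Big(\frac\Delta t+\alpha\sigma^2\Big).$$
*Here $\Delta=f(X_0)-f_*+\alpha\|M_0\|^2$ and $\mu=\min\{1-\beta,\ \alpha/(1-\beta)\}$, with $\mu=0$ at $\beta=1$.*

With exact gradients, $\sum_k\|g_k\|^4$ is finite. Hence $g_k\to0$ and $\min_{k<t}\|g_k\|^2=o(1/\sqrt t)$, even at $\beta=1$. With noise, the long-run average of $\mathbb E\|g_k\|^4$ is at most $Cp\sigma^2$ for every $\beta$. For fixed $\beta<1$ and $\alpha\to0$, the usual analysis gives a smaller noise term.

Since $\beta$ can now approach $1$ at a fixed learning rate, it can be tuned for acceleration.

**Theorem 2.** *In the setting of Theorem 1, let $\sigma=0$, $0<\epsilon\le c$, and $\beta=1-\sqrt\alpha\,\epsilon^{1/4}$. Run $1+\lfloor\Delta\epsilon^{-3/2}\rfloor$ blocks, which takes at most*
$$2\alpha^{-1/2}\big(\Delta\epsilon^{-7/4}+\epsilon^{-1/4}\big)$$
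*iterations. Then $\|g(\bar X)\|\le C\epsilon$.*

On the sphere, this is a dimension-free accelerated rate for the unmodified iteration. We do not claim optimality among all methods: with this smoothness, the Euclidean method of Carmon et al. (2017) attains $\tilde O(\epsilon^{-5/3})$.

Both proofs use the retraction only through (3), so they also cover the polar retraction. All proofs are in the appendix.

## 6 Counterexamples

Without line 3, Theorem 1 fails on every remaining Stiefel manifold.

**Theorem 3.** *Let $1<p<n$. There are a polynomial $f$ of degree five and a constant $c>0$ with the following property. Whenever $0<\alpha\le c$ and $0\le1-\beta\le c\alpha$, the original Cayley SGD with exact gradients and $M_0=0$ satisfies*
$$\inf_{k\ge0}\|g_k\|\ge c$$
*for all $X_0$ in a nonempty open subset of $\mathcal M$.*

By Theorems 1 and 3, **the original method at $\beta=1$ drives the gradient to zero, for every smooth objective, every start from rest and all sufficiently small learning rates, if and only if $p\in\{1,n\}$.**

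The bound on the fourth derivative cannot be weakened to a Hölder bound on the third.

**Theorem 4.** *Let $\alpha>0$ and $0<s<1$. There is a smooth $f$ on the circle $\mathrm{St}(2,1)$ such that $|f'|$, $|f''|$, $|f'''|$ and the $s$-Hölder seminorm of $f'''$ are at most $1$, and Cayley SGD with exact gradients and $\beta=1$ has a periodic orbit avoiding all critical points. The momentum on this orbit can be arbitrarily small.*

## 7 Conclusion

The implicit vector transport was introduced to save computation. We showed that it also provides enough damping for convergence, provided the retraction follows Euclidean geodesics to second order. The Cayley transform does so exactly on spheres and orthogonal groups. Elsewhere it can sustain oscillations, which the correction removes. Our results are theoretical. We have not optimized the dependence on $p$ or analyzed truncated Cayley iterations.

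## References

- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
- C. Criscitiello, N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252, 2020.
- A. Edelman, T. Arias, S. Smith. The geometry of algorithms with orthogonality constraints. SIAM J. Matrix Anal. Appl., 1998.
- M. Ghisi, M. Gobbino, A. Haraux. Quantization of energy and weakly turbulent profiles of solutions to some damped second-order evolution equations. Adv. Nonlinear Anal., 2019.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- J. Guckenheimer, P. Holmes. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields.* Springer, 1983.
- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration.* Springer, 2006.
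- Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
- J. Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
- R. Jensen, R. Zimmermann. Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses. arXiv:2608.28073, 2026.
- L. Kong, M. Tao. Quantitative convergences of Lie group momentum optimizers. arXiv:2405.20390, 2024.
- L. Kong, Y. Wang, M. Tao. Momentum Stiefel optimizer, with applications to suitably-orthogonal attention, and optimal transport. arXiv:2205.14173, 2022.
- J. Li, L. Fuxin, S. Todorovic. Efficient Riemannian optimization on the Stiefel manifold via the Cayley transform. ICLR, 2020.
- K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100, 2024.
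- K. Ushiyama, S. Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050, 2026.
- C. Villani. *Hypocoercivity.* Mem. Amer. Math. Soc., 2009.
- S. Zavriev, F. Kostyuk. Heavy-ball method in nonconvex optimization problems. Comput. Math. Model., 1993.

## A Preliminary

Throughout the appendix, $h=\sqrt\alpha$, $\theta=1-\beta$ and $v_k=hM_{k+1}$. In Appendices A–C all constants are absolute, and multilinear forms carry their operator norms.

Let $H=\nabla^2f$, and let $T$ be the symmetrization of $\nabla^3f$. A geodesic step along $-g$ gives
$$\|g\|^2\le2(f-f_*).\tag{4}$$
As a matrix-valued function along a curve, $g$ has derivative $H\dot\gamma-\gamma\,\mathrm{sym}(\dot\gamma^\top g)$. Its first two derivatives along unit-speed geodesics are therefore $O(1)$.

**Lemma 1.** *There is $c_0\in(0,\frac12)$ such that the following holds for $u=\|U\|\le c_0/\sqrt p$ and $Y=R_X(U)$. First,*
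$$\|\pi_YU\|^2\le u^2-\frac{u^4}{2p}.\tag{5}$$
*Second, there is an isometry $P:T_X\mathcal M\to T_Y\mathcal M$ with $\pi_YU=PU+O(u^3)$. Identifying the two spaces by $P$, and putting $r=u+\|g\|$,*
$$\begin{aligned}
f(Y)&=f+\langle g,U\rangle+\tfrac12H(U,U)+\tfrac16T(U,U,U)+O(u^3r),\\
g(Y)&=g+HU+\tfrac12T(U,U)+O(u^2r),\\
H(Y)&=H+T(U)+O(ur),\qquad T(Y)=T+O(u),
\end{aligned}$$
*where the right sides are evaluated at $X$.*

*Proof.* The normal part of $U$ at $Y$ has norm $\|\mathrm{sym}(Y^\top U)\|$. By (3), $\mathrm{sym}(Y^\top U)=U^\top U+O(u^3)$. Since $\|U^\top U\|\ge u^2/\sqrt p$, (5) follows for small $c_0$.

By (1) and (3), $Y$ is within $O(u^3)$ of $\exp_XU$. The polar projection of the chord joins these two points by a path of length $O(u^3)$. Let $\gamma$ be the geodesic followed by this path, and let $P$ be parallel transport along $\gamma$. If $V$ is the parallel field starting at $U$, then (1) gives
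$$PU-\pi_YU=-\int\pi_Y\big[(\gamma-Y)\,\mathrm{sym}(\dot\gamma^\top V)\big]\,dt,\tag{6}$$
because $\pi_Y(YS)=0$ for symmetric $S$. This is $O(u^3)$.

The Gauss equation bounds the curvature by an absolute constant, so the Ricci identity gives $\nabla^3f=T+O(\|g\|)$. The four expansions now follow from Taylor's theorem along the geodesic. The short path adds $O(u^3r)$ to the first and $O(u^3)$ to the others. ∎

The next lemma concerns an arbitrary Euclidean space. Its data are a scalar $f$, vectors $g,v$, and symmetric forms $H,T$ of orders two and three. Put $F=\|g\|+\|v\|$ and, for a parameter $s$,
$$\begin{gathered}
f^s=f+h\langle g,v\rangle+\tfrac{h^2}2H(v,v)+\tfrac{sh^3}6T(v,v,v),\\
g^s=g+hHv+\tfrac{sh^2}2T(v,v),\qquad H^s=H+shT(v).
\end{gathered}$$

**Lemma 2.** *For sufficiently small $h$ there is a smooth function, invariant under isometries,*
$$e(f,g,H,T,v)=f+\tfrac12\|v\|^2+\tfrac h2\langle g,v\rangle+h^2\Psi(g,H,T,v),$$
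*with the following properties. If $\|H\|,\|T\|\le3$ and $hF\le2$, then*
$$|\Psi|+\|\partial_H\Psi\|\le CF^2,\quad\|\partial_{g,v}\Psi\|\le CF,\quad\|\partial_v^2\Psi\|\le C,\quad\|\partial_T\Psi\|\le CF^3.\tag{7}$$
*If $\|H\|,\|T\|\le1$ and $hF\le1$, then*
$$|e(f^1,g^1,H^1,T,v-hg^1)-e(f,g,H,T,v)|\le Ch^4F^4.\tag{8}$$

*Proof.* **Construction.** Let $\varepsilon$ be a formal variable with $\varepsilon^2=0$. Consider polynomials $G_0(q,v)+\varepsilon G_1(q,v)$ with $\deg G_0\le2$ and $\deg G_1\le3$. They form a Lie algebra under
$$[G,J]=\langle\partial_vG,\partial_qJ\rangle-\langle\partial_qG,\partial_vJ\rangle.$$
Norm it by the sum of the operator norms of all Taylor coefficients. The product rule gives $\|[G,J]\|\le C\|G\|\|J\|$, independently of the dimension. Set
$$K=\tfrac12\|v\|^2,\qquad V=f+\langle g,q\rangle+\tfrac12H(q,q)+\tfrac\varepsilon6T(q,q,q).$$
Let $hZ_V$ be the Baker–Campbell–Hausdorff series of $hK$ and $hV$:
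$$Z_V=K+V+\tfrac h2[K,V]+\tfrac{h^2}{12}\big([K,[K,V]]+[V,[V,K]]\big)+\cdots.$$
The constant $f$ drops out of all brackets. For bounded $g,H,T$, the terms with $j\ge2$ letters have total norm at most $C^jh^{j-1}$, as do their first two derivatives in these data. The series therefore converges for small $h$.

Give $g,q,v$ degree one. In $K$ and $V-f$, the $\varepsilon^0$ part is homogeneous of degree two and the $\varepsilon^1$ part of degree three. Brackets preserve this property. The three displayed brackets equal $\langle g,v\rangle$, $H(v,v)$ and $\|g\|^2$ at $q=0$. Hence
$$Z_V(0,v)=f+\tfrac12\|v\|^2+\tfrac h2\langle g,v\rangle+h^2Q+\varepsilon h^3S.$$
Here $Q$ is a quadratic form in $(g,v)$ independent of $T$, and $S$ is a cubic form in $(g,v)$ linear in $T$. Both forms, and their first two derivatives in $H$, have bounded norm. Define $\Psi=Q+hS$ for all $g,v,T$. Then (7) follows.

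**Conservation.** The operator $\exp(h\,\mathrm{ad}_K)\exp(h\,\mathrm{ad}_V)$ is composition with the map
$$(q,v)\mapsto\big(q+hv,\ v-h\nabla V(q+hv)\big).$$
It equals $\exp(h\,\mathrm{ad}_{Z_V})$, so it fixes $Z_V$. Translation in $q$ is an automorphism of the Lie algebra fixing $K$. Consequently
$$Z_V(0,v)=Z_V(hv,v-hg^\varepsilon)=Z_{V(hv+\cdot)}(0,v-hg^\varepsilon).$$
The Taylor coefficients of $V(hv+\cdot)$ are $f^\varepsilon,g^\varepsilon,H^\varepsilon,\varepsilon T$. So this identity says that
$$\delta(s;g,v)=e(f^s,g^s,H^s,sT,v-hg^s)-e(f,g,H,sT,v)$$
vanishes at $s=0$ together with its first derivative in $s$.

Suppose $F=1$ and $0\le s\le1/h$. Then $f^s$ is affine in $s$. The quantities $g^s$, $H^s$ and $v-hg^s$ are bounded and affine in $s$, with slopes $O(h^2)$, $O(h)$ and $O(h^3)$. Differentiating twice gives $\partial_s^2\delta=O(h^4+sh^5)=O(h^4)$. Thus $|\delta|\le Ch^4s^2$.

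For general $F>0$, homogeneity gives $\delta(1;g,v)=F^2\delta(F;g/F,v/F)$. This proves (8). ∎

## B Proof of Theorem 1

A prime denotes the next iterate. The iteration reads
$$X'=R_X(hv),\qquad v'=\beta\pi_{X'}v-hg'-h\zeta'.\tag{9}$$
In (10)–(12), expectations are conditional on the current state.

**The steps stay small.** Let $u=h\|v\|$ and $\bar u=c_0/\sqrt p$. If $u\le\bar u$, then (5) gives
$$u'\le u-\frac{u^3}{4p}+2\alpha.$$
The right side increases on $[0,\bar u]$, and $2\alpha\le\bar u^3/(4p)$ for small $c$. Since $u_0\le h+2\alpha\le\bar u$, we have $u\le\bar u$ throughout. In particular $hF\le1$, so both lemmas apply.

**Cross terms.** For $j\in\{2,4\}$ let $J_j=\|g\|^{j-2}\langle g,v\rangle$. Since $g'$ is tangent at $X'$, (9) gives
$$\mathbb EJ_j'=\beta\|g'\|^{j-2}\langle g',v\rangle-h\|g'\|^j.$$
Using $\|g'-g\|\le Ch\|v\|$, and then Young's inequality,
$$\begin{aligned}
\mathbb EJ_j'-J_j&\le-h\|g'\|^j+\theta\|g'\|^{j-1}\|v\|+Ch(\|g'\|+h\|v\|)^{j-2}\|v\|^2\\
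&\le-\tfrac h2\|g\|^j+Ch(1+\theta/h)^j\|v\|^j.
\end{aligned}\tag{10}$$

**The case $\theta\le h$.** Let $\mathcal E=e(f,g,H,T,v)-f_*$. Let $\psi(y)$ be the value of $\mathcal E$ at position $X'$ and velocity $y-hg'$.

By Lemma 1, the data at $X'$ differ from $(f^1,g^1,H^1,T)$ by
$$O(h^3F^4),\quad O(h^2F^3),\quad O(hF^2),\quad O(hF).$$
By (7), the derivatives of $e(f,g,H,T,v-hg)$ in these four variables are
$$1,\quad O(hF),\quad O(h^2F^2),\quad O(h^2F^3).$$
Together with (8), this gives $\psi(Pv)\le\mathcal E+Ch^3F^4$.

Next we replace $Pv$ by $y=\beta\pi_{X'}v$. On the ball of radius $\|v\|$, the function $\psi-\frac12\|\cdot\|^2$ has gradient $O(hF)$. Lemma 1 gives
$$\|y-Pv\|\le\theta\|v\|+Ch^2\|v\|^3,\qquad\tfrac12\|y\|^2-\tfrac12\|v\|^2\le-\tfrac\theta2\|v\|^2-\tfrac{h^2}{8p}\|v\|^4.$$
Finally, $\mathcal E'=\psi(y-h\zeta')$. The noise has mean zero and $\psi$ has bounded Hessian, so
$$\mathbb E\mathcal E'-\mathcal E\le-\tfrac\theta2\|v\|^2-\tfrac{h^2}{8p}\|v\|^4+Ch\theta F^2+Ch^3F^4+Ch^2\sigma^2.\tag{11}$$

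For a small absolute constant $c_1$, define
$$\Lambda=\mathcal E+c_1\Big(\frac\theta hJ_2+\frac hpJ_4\Big).$$
By (4), (7) and $|J_j|\le\|g\|\|v\|$, the function $\Lambda$ lies between positive constant multiples of $f-f_*+\|v\|^2$. Combine (10) and (11). The positive terms from (10) are absorbed because $c_1$ is small. The terms $Ch\theta F^2$ and $Ch^3F^4$ are then absorbed because $hp\le\sqrt c$. We obtain
$$\mathbb E\Lambda'-\Lambda\le-c_2\Big(\theta F^2+\frac\alpha pF^4\Big)+C\alpha\sigma^2\tag{12}$$
with an absolute $c_2>0$. Here $\mu=\theta$ and $\mathbb E\Lambda_0\le C(\Delta+\alpha\sigma^2)$. Summing (12) proves the claim.

**The case $\theta>h$.** Put $v_{-1}=hM_0$. We have
$$f(X_{k+1})\le f(X_k)+h\langle g_k,v_k\rangle+Ch^2\|v_k\|^2.$$
Substituting $hg_k=\beta\pi_{X_k}v_{k-1}-v_k-h\zeta_k$ gives
$$\mathbb E[f(X_{k+1})-f(X_k)]\le\tfrac\beta2\mathbb E\|v_{k-1}\|^2-\big(1-\tfrac\beta2-Ch^2\big)\mathbb E\|v_k\|^2+\alpha\sigma^2.$$
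Let $B=\Delta+t\alpha\sigma^2$. Since $Ch^2\le\theta/4$, summation gives
$$\theta\sum_{k\le t}\mathbb E\|v_k\|^2\le CB,\qquad\mathbb E[f(X_k)-f_*+\|v_k\|^2]\le CB\quad(k\le t).$$
Now sum (10) with $j=2$ and multiply by $h/\theta<1$. By (4), the boundary terms are $O(B)$. Hence $(\alpha/\theta)\sum_{k<t}\mathbb E\|g_k\|^2\le CB$. This proves the claim, because $\mu=\alpha/\theta\ge\alpha/p$ and $\|g_k\|\le1$. ∎

## C Proof of Theorem 2

Here $\theta=h\epsilon^{1/4}\le h$, so (12) gives $\theta\sum_k\|v_k\|^2\le C\Delta$. Index the selected block by $j=0,\dots,m-1$. On this block,
$$\sum_j\|v_j\|^2\le C\epsilon^{3/2}/\theta,\qquad\sum_j\|v_j\|\le C\epsilon^{3/4}/\theta,$$
where the second bound follows by Cauchy–Schwarz. By (9),
$$hg_j=v_{j-1}-v_j+O(\theta\|v_{j-1}\|+h\|v_{j-1}\|^2).$$
The weights satisfy $a_0=a_m=0$, $a_j\le C\theta$ and $|a_{j+1}-a_j|\le C\theta^2$. Summation by parts gives
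$$\Big\|\sum_ja_jg_j\Big\|\le C\frac{\theta^2}h\sum_j\|v_j\|+C\theta\sum_j\|v_j\|^2\le C\epsilon.$$

All $Z_j$, and also $\bar X$, lie within geodesic distance $Ch\sum\|v_j\|\le C\sqrt\epsilon$ of $Z_0$. On this ball, Taylor's theorem along geodesics gives
$$g(X)=g(Z_0)+\mathcal L\,\pi_{Z_0}(X)+O(\epsilon)$$
for a linear map $\mathcal L$ of bounded norm. By (3), $\pi_{Z_0}(\bar X)=\sum a_j\pi_{Z_0}(Z_j)+O(\epsilon)$. Thus $g(\bar X)=\sum a_jg_j+O(\epsilon)=O(\epsilon)$. ∎

## D Proof of Theorem 3

In this appendix, constants may depend on $n$, $p$ and $f$.

### D.1 The modified equation

Write $\beta=1-\nu h^2$, and use the centered velocity $w=v+\frac h2g$. One iteration subtracts $\frac h2g$ from $w$, applies
$$(X,v)\mapsto(X',\beta\pi_{X'}v),\qquad X'=\mathrm{Cay}_X(hv),$$
and subtracts $\frac h2g'$. If the middle map were the geodesic flow, this would be Strang splitting for
$$\mathcal Y_0:\qquad\dot X=w,\quad\tfrac{D}{dt}w=-g,$$
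with local error $O(h^3)$.

By (2), $X'$ differs from $\exp_X(hv)$ by $\frac{h^2}2b_X(v)+O(h^3)$. Let $P$ be parallel transport along the geodesic and then along this displacement. On the geodesic, $\gamma(t)-X'=-(h-t)v+O(h^2)$ for $0\le t\le h$. Formula (6) therefore gives
$$\pi_{X'}v=Pv-\tfrac{h^2}2\Phi_X(v)+O(h^3),\qquad\Phi_X(v):=\pi_X(vv^\top v).$$
Hence one iteration equals the time-$h$ flow of $\mathcal Y_0+h\mathcal Y_1$, up to $O(h^3)$ uniformly on compact sets, where
$$\mathcal Y_1:\qquad\dot X=\tfrac12b_X(w),\quad\tfrac D{dt}w=-\tfrac12\Phi_X(w)-\nu w.$$

### D.2 A trapping criterion

Let $\mathcal H$ be the Hamiltonian of $\mathcal Y_0$, and let $d=\dim\mathcal M$. Suppose $\Gamma_E$ is a smooth family of periodic orbits, indexed by energy and contained in a canonical chart. Suppose its nontrivial Floquet multipliers $\lambda_j^{\pm1}$, $2\le j\le d$, have modulus one and satisfy
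$$\prod_j\lambda_j^{k_j}\ne1\quad\text{for integers with }1\le\sum_j|k_j|\le3.\tag{13}$$
Let $\Pi_j(t)$ be the spectral projection for $\lambda_j^{\pm1}$ of the monodromy based at time $t$. Define
$$\mathcal N(E)=\oint_{\Gamma_E}d\mathcal H(\mathcal Y_1)\,dt,\qquad\kappa_j=\oint_{\Gamma_E}\mathrm{tr}(\Pi_jD\mathcal Y_1)\,dt.$$

**Lemma 3.** *If $\mathcal N(E_*)=0$ and $\mathcal N'(E_*)<0$, then at $E_*$*
$$\mathcal N'+\sum_j\kappa_j=\oint\mathrm{div}\,\mathcal Y_1\,dt.\tag{14}$$
*If also every $\kappa_j<0$, then for small $h$ every discrete orbit starting within $O(h)$ of $\Gamma_{E_*}$ stays within $O(h^{2/3})$ of it.*

*Proof.* Take a transversal section with coordinates $(E,z)\in\mathbb R\times\mathbb C^{d-1}$, in which $\Gamma_E$ is at $z=0$. By (13), we can diagonalize the return map of $\mathcal Y_0$ and remove its quadratic terms in $z$, smoothly in $E$.

The perturbation adds $hG(E,z)+O(h^2)$, and the energy component of $G(E,0)$ is $\mathcal N(E)$. The multipliers are distinct and differ from $1$. So an $O(h)$ change of coordinates removes the terms linear in $z$ from the energy component of $G$, and the constant and off-diagonal linear terms from its other components. The return map becomes
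$$\begin{aligned}
E&\mapsto E+h\mathcal N(E)+O(h|z|^2+h^2),\\
z_j&\mapsto\lambda_j(E)(1+h\ell_j(E))z_j+O(|z|^3+h|z|^2+h^2),
\end{aligned}\tag{15}$$
with smooth functions $\ell_j$.

Divide the first fixed-point equation by $h$ and apply the implicit function theorem. This gives a fixed point, smooth in $h$, with $E=E_*+O(h)$ and $z=O(h^2)$. One of its multipliers is $1+h\mathcal N'(E_*)+O(h^2)$. The others form pairs with products $1+2h\,\mathrm{Re}\,\ell_j(E_*)+O(h^2)$.

We compute these products again from the variational equation, with time rescaled to a fixed period. A variation $\delta\mathcal A$ of its coefficient matrix changes the logarithm of the $j$th product by $\oint\mathrm{tr}(\Pi_j\delta\mathcal A)\,dt$ to first order. The changes in the orbit and the period contribute Hamiltonian matrices to $\delta\mathcal A$. These have no effect, since symplectic perturbations keep simple unit multipliers on the unit circle. The remaining contribution is $D\mathcal Y_1$. Thus $2\,\mathrm{Re}\,\ell_j(E_*)=\kappa_j$, and Liouville's formula gives (14).

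One revolution takes $O(1/h)$ iterations. By Gronwall's inequality, the discrete orbit stays within $O(h^2)$ of an exact trajectory during that time. Sliding one iterate per revolution along the flow to the section therefore gives a sequence that also obeys (15). On the box $|E-E_*|,|z_j|\le h^{2/3}$, each new coordinate has size at most
$$(1-c'h)h^{2/3}+O(h^2)\le h^{2/3}$$
for some $c'>0$. The sequence never leaves the box. ∎

### D.3 The objective

Let $X_*$ consist of the first $p$ columns of the identity. For tangent vectors $V,Z$ at $X_*$, define the quadratic form
$$\mathcal D_V(Z)=\langle Z,D\Phi(V)Z\rangle-\langle Z,(\nabla_Zb)(V)\rangle.$$
Its first term equals $\|ZV^\top\|^2+2\|\mathrm{sym}(Z^\top V)\|^2$. If $X_*^\top V=0$, then (1) gives $(\nabla_Zb)(V)=V\,\mathrm{skew}(Z^\top V)$. In that case
$$\mathcal D_V(Z)=\|ZV^\top\|^2+2\|\mathrm{sym}(Z^\top V)\|^2+\|\mathrm{skew}(Z^\top V)\|^2.\tag{16}$$

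Let $E_{ij}$ denote the $n\times p$ matrix units, and put
$$B_1=\cos\vartheta\,E_{n1}+\sin\vartheta\,\frac{E_{12}-E_{21}}{\sqrt2},\qquad B_2=E_{n2},\qquad\mathcal D=\mathcal D_{B_1}.$$
These are orthonormal tangent vectors because $1<p<n$.

At $\vartheta=0$, (16) bounds $\mathcal D(Z)$ below by the squared norm of the first column of $Z$. So $\mathcal D$ has positive trace on $\mathrm{span}(B_1,B_2)$. It also has positive trace on the orthogonal complement, which contains $E_{12}-E_{21}$. Fix a small $\vartheta>0$ for which both traces remain positive. Every real symmetric matrix has constant diagonal in some orthonormal basis. We can therefore complete $B_1,B_2$ to an orthonormal basis with
$$\mathcal D(B_1)+\mathcal D(B_2)>0,\qquad\mathcal D(B_j)>0\quad(j\ge3).\tag{17}$$

Set
$$\chi=\langle b(B_1),B_2\rangle=\frac{\cos\vartheta\sin\vartheta}{\sqrt2}>0,\qquad k_0=\|B_1^\top B_1\|^2>0.$$
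Choose positive, rationally independent numbers $\omega_1=1,\omega_2,\dots,\omega_d$. With $x_j=\langle X-X_*,B_j\rangle$, define
$$f(X)=\tfrac12\sum_j\omega_j^2x_j^2+\rho^2\phi(x_1/\rho)\,x_2,\qquad\phi(s)=\frac{k_0(\omega_2^2-4)}{2\chi}\big((1+\tau)s^2-\tau s^4\big).$$
We will choose $\tau>0$ small, and then $\rho>0$ small. Neither depends on $h$.

### D.4 Verification of the criterion

First take $\nu=0$. The $x_j$ form a chart near $X_*$ in which the metric is $I+O(|x|^2)$. Write $x=\rho q$, write the conjugate momentum as $\rho y$, and divide the energy by $\rho^2$. Then
$$\mathcal H=\tfrac12|y|^2+\tfrac12\sum_j\omega_j^2q_j^2+\rho\phi(q_1)q_2+O(\rho^2),$$
and the components of $\mathcal Y_1$ are
$$\mathcal Y_1^q=\tfrac\rho2b(y)+\tfrac{\rho^2}2(\nabla_qb)(y)+O(\rho^3),\qquad\mathcal Y_1^y=-\tfrac{\rho^2}2\Phi(y)+O(\rho^3).\tag{18}$$
All tensors here are evaluated at $X_*$. The expressions are smooth in $\rho$, including at $\rho=0$, so the remainder bounds are uniform and can be differentiated in $(q,y)$.

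**Periodic orbits.** At $\rho=0$, the orbit $q=a\cos t\,B_1$ has energy $a^2/2$ and multipliers $e^{\pm2\pi i\omega_j}$. These satisfy (13). For $a$ near $1$, the implicit function theorem continues the orbit uniquely on its energy level. Its multipliers stay on the unit circle and still satisfy (13). The continued orbit has period $2\pi+O(\rho^2)$, and
$$q=a\cos t\,B_1+\rho\eta(t)B_2+O(\rho^2),\qquad\ddot\eta+\omega_2^2\eta=-\phi(a\cos t).$$
Writing $\phi(a\cos t)=\sum_{k=0,2,4}\phi_k\cos kt$, we get
$$\eta=-\sum_k\frac{\phi_k\cos kt}{\omega_2^2-k^2},\qquad\phi_2=\frac{k_0(\omega_2^2-4)}{4\chi}\big((1+\tau)a^2-\tau a^4\big).$$
By uniqueness, the orbit is invariant under $y\mapsto-y$. It crosses $\{y_1=0,\ q_1>0\}$ exactly once, so $y=0$ at that crossing. Thus it contains a point of rest.

**Energy balance.** We have
$$\mathcal N=\oint\big(\langle\dot q,\mathcal Y_1^y\rangle-\langle\dot y,\mathcal Y_1^q\rangle\big)\,dt.$$
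Differentiating the identity $\langle b_X(y),y\rangle=0$ in $X$ and in $y$ gives
$$\langle(\nabla_qb)(B_1),B_1\rangle=0,\qquad\langle Db(B_1)B_2,B_1\rangle=-\chi.$$
By the first relation, the term $\nabla_qb$ in (18) contributes $O(\rho^3)$. By the second, and integration by parts,
$$\begin{aligned}
\oint\langle\dot y,b(y)\rangle\,dt&=\rho\chi\oint(\ddot\eta y_1^2-\dot\eta y_1\dot y_1)\,dt+O(\rho^2)\\
&=\tfrac32\rho\chi\oint\ddot\eta y_1^2\,dt+O(\rho^2)=-\frac{3\pi\rho\chi a^2\phi_2}{\omega_2^2-4}+O(\rho^2).
\end{aligned}$$
Also $\oint\langle y,\Phi(y)\rangle\,dt=\frac{3\pi}4k_0a^4+O(\rho)$. Therefore
$$\mathcal N=\tfrac{3\pi}8k_0\tau\rho^2a^4(1-a^2)+O(\rho^3).$$
This has a zero $E_*=\frac12+O(\rho)$, at which $\mathcal N'=-\frac{3\pi}4k_0\tau\rho^2+O(\rho^3)$.

**Transverse damping.** Up to $O(\rho^2)$, the variational equation of $\mathcal Y_0$ couples only modes $1$ and $2$. For $j\ge3$, the projection $\Pi_j$ is therefore within $O(\rho^2)$ of the coordinate projection onto $(q_j,y_j)$. By (18), $D\mathcal Y_1=O(\rho)$, and along the orbit, for every $j$,
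$$\partial_{q_j}\mathcal Y_1^{q_j}+\partial_{y_j}\mathcal Y_1^{y_j}=-\tfrac{\rho^2}2y_1^2\,\mathcal D(B_j)+O(\rho^3).$$
It follows that
$$\kappa_j=-\tfrac\pi2\rho^2\mathcal D(B_j)+O(\rho^3)\qquad(j\ge3).$$
Equation (14) then gives
$$\kappa_2=-\tfrac\pi2\rho^2\big(\mathcal D(B_1)+\mathcal D(B_2)-\tfrac32k_0\tau\big)+O(\rho^3).$$
By (17), $\mathcal N'$ and all $\kappa_j$ are negative once $\tau$, and then $\rho$, are small.

**The orbit avoids critical points.** For small $\rho$, the scaled potential is strictly convex on $|q|\le2$, so its only critical point there is $0$. Along the orbit, $q_1$ vanishes only at $t=\pm\pi/2+O(\rho^2)$. At $a=1$ and $\tau=0$,
$$\eta(\pm\pi/2)=\phi_2\Big(\frac1{\omega_2^2-4}-\frac1{\omega_2^2}\Big)\ne0.$$
Hence $q_2\ne0$ at these times when $\tau$ and $\rho$ are small. The gradient is bounded away from zero on the orbit.

Now fix $\tau$ and $\rho$. The simple zero of $\mathcal N$ and all the strict inequalities persist for $\nu$ in some interval $[0,\nu_0]$. By compactness, the constants in Lemma 3 are uniform on this interval. Take any $X_0$ at distance less than $h$ from a rest point of $\Gamma_{E_*(\nu)}$. Since $M_0=0$, we have $w_0=-\frac h2g_0=O(h)$. Lemma 3 keeps every iterate within $O(h^{2/3})$ of the periodic orbit, which proves the theorem. ∎

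## E Proof of Theorem 4

Let $x_k$ be the angle of $X_k$, let $u_k$ be the signed length of $\alpha M_{k+1}$, and put $d_k=x_{k+1}-x_k$. At $\beta=1$ the iteration is
$$u_k=2\tan(d_k/2),\qquad\alpha f'(x_k)=u_{k-1}\cos d_{k-1}-u_k.\tag{19}$$
Choose an even $m\ge4$ with $\omega^2:=4\sin^2(\pi/m)/\alpha\le\frac14$. The numbers
$$z_k=\cos\frac{2\pi(k+1/4)}m,\qquad0\le k<m,$$
are distinct and nonzero. Prescribe the periodic sequence $x_k=az_k$, and let $a\to0$ with $\alpha$ and $m$ fixed. Since $d_{k-1}-d_k=\alpha\omega^2x_k$, condition (19) requires
$$f'(x_k)=\omega^2\sin x_k+r_k,\qquad r_k=O(a^3).$$
These values are nonzero for small $a$.

Fix smooth compactly supported functions $\psi_k$ with $\psi_k'(z_j)=\delta_{jk}$, and set
$$f(x)=-\omega^2\cos x+a\sum_kr_k\psi_k(x/a),\qquad|x|\le\pi.$$
For small $a$, this is a smooth function on the circle, and it satisfies (19). The $j$th derivative of the second term is $O(a^{4-j})$. The $s$-Hölder seminorm of its third derivative is $O(a^{1-s})$. All the required bounds therefore hold for small $a$, and the momentum is $O(a)$. ∎
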